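# The smallest variance of kernel estimators of the stable tail dependence function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Beirlant *et al.* (2016) introduced a bias-corrected kernel estimator of the stable tail dependence function and raised the problem of minimizing its asymptotic variance. At a fixed point of differentiability, in any dimension, we show that the infimum over signed kernels is the geometric mean of an explicit function whose arithmetic mean is the variance of the empirical estimator. In dimension two the minimizer is a probability measure, given by the maximum of a random walk, and a data-driven version attains the minimum under the assumptions of Beirlant *et al.* For the tail dependence coefficient $\chi$ we obtain the sharp lower bound $\chi(1-\chi)^2$. The gain over the empirical estimator is unbounded, and in a bivariate strong dependence limit no regular estimator does better to first order. In dimension three, positive kernels can fail to reach the infimum.

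**Keywords:** Stable tail dependence function, optimal kernel, Szegő's theorem, Spitzer's identity.

**AMS Subject classification:** 62G32, 62G20, 60G50.

## 1 Introduction and notations

Inference on joint extremes rests on a small part of the sample, so it matters how efficiently this part is used. Because the limiting dependence structure is homogeneous, estimates computed at different thresholds have the same target and can be averaged. In this paper we determine how much variance such averaging can remove. Background on multivariate extremes can be found in de Haan and Ferreira (2006).

Let $(X^{(1)},\dots,X^{(d)})$ have continuous margins $F_j$, and put $U^{(j)}=1-F_j(X^{(j)})$. The stable tail dependence function $L$ is the limit, as $t\to\infty$, of
$$L_t(\mathbf y):=t\,\mathbb P\big(U^{(j)}\le y_j/t\text{ for some }j\big),\qquad \mathbf y\in\mathbb R_+^d .$$
In an i.i.d. sample of size $n$, let $R_{ij}$ be the rank of $X_i^{(j)}$, counted from the largest value. For $k\to\infty$ with $k/n\to0$, the empirical estimator of Huang (1992) is
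$$\widehat L_k(\mathbf y):=k^{-1}\#\{i: R_{ij}\le ky_j\text{ for some }j\}.$$
We estimate $L$ at a fixed point $\mathbf x$ with positive coordinates. The lower bounds need only the first condition below. The second, which is stronger, is the setting of Beirlant *et al.* (2016).

**Condition (D):** $L$ exists and is differentiable at $\mathbf x$. We write $\ell_j:=\partial_jL(\mathbf x)$.

**Condition (A):** Uniformly on bounded sets, $L_t=L+\alpha(t)M+\alpha(t)\beta(t)\{N+o(1)\}$, where $\alpha,\beta$ are positive and regularly varying with indices $\rho,\rho'<0$. The function $M$ is continuously differentiable, $N$ is continuous, and they are non null and not proportional. Each $\partial_jL$ is continuous on $\{y_j>0\}$. Two intermediate sequences $k=o(\bar k)$ both satisfy $\sqrt k\,\alpha(n/k)\to\infty$ and $\sqrt k\,\alpha(n/k)\beta(n/k)\to0$.

Under (A), $M$ is homogeneous of order $1-\rho$, and Fougères *et al.* (2015, Proposition 2) proved the weak convergence, on bounded rectangles,
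$$\sqrt k\{\widehat L_k-L-\alpha(n/k)M\}\xrightarrow{d}Z_L,\qquad Z_L(\mathbf y):=W_L(\mathbf y)-\sum_j\partial_jL(\mathbf y)W_L(y_j\mathbf e_j).\tag{1}$$
Here $W_L$ is a continuous centered Gaussian process with covariance $L(\mathbf y)+L(\mathbf y')-L(\mathbf y\vee\mathbf y')$. Beirlant *et al.* (2016, Propositions 1 and 2) constructed estimators $\widetilde\rho$ and $\widetilde\alpha$, the first computed at a point where $M\neq0$, such that
$$\alpha(n/\bar k)(\widetilde\rho-\rho)=O_{\mathbb P}(\bar k^{-1/2}),\qquad \widetilde\alpha-\alpha(n/\bar k)M(\mathbf x)=O_{\mathbb P}(\bar k^{-1/2}).\tag{2}$$
Their bias-corrected estimator is a discretization of
$$\overline L(\nu):=\int_{(0,1]}\Big\{u^{-1}\widehat L_k(u\mathbf x)-\widetilde\alpha\,(uk/\bar k)^{-\widetilde\rho}\Big\}\,\nu(du).$$
They take $\nu$ in the class $\mathcal K$ of probability measures with a continuous positive density $K(u)=O(u^\varepsilon)$, for some $\varepsilon>0$. Their Theorem 2 gives a centered normal limit at rate $\sqrt k$, with variance
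$$V(\nu):=\operatorname{Var}\int u^{-1}Z_L(u\mathbf x)\,\nu(du).\tag{3}$$
We follow the version of their paper in which the limit has this integral form. They raise the problem of minimizing $V$, and show that for the power kernel $K_\tau(u)=(\tau+1)u^\tau$ it tends to $V_0:=\operatorname{Var}Z_L(\mathbf x)$ as $\tau\to\infty$.

To our knowledge this problem has remained open. Einmahl *et al.* (2018, Section 2.5 of the arXiv version) report the limit as $Z_L(\mathbf x)\int K(u)u^{-1/2}du$, which would make $V_0$ a lower bound. However, $Z_L(u\mathbf x)$ equals $\sqrt u\,Z_L(\mathbf x)$ only in distribution, and that expression gives only an upper bound for (3). In our Example 1 every $K_\tau$ with $\tau>0$ has variance below $V_0$.

The closest work on optimal weights is Bücher *et al.* (2011, Section 3.4), which concerns samples from an extreme-value copula. They characterize the best weights by a variational inequality and compute them numerically, as a benchmark depending on the unknown copula. Einmahl *et al.* (2018) optimize weights on finitely many points within parametric models.

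Section 2 gives the infimum of $V$ over signed kernels, solves the original problem for $d=2$, and compares the solution with arbitrary regular estimators. Section 3 contains examples, and the proofs are collected in the Appendix.

## 2 Optimal kernels and lower bounds

Let $\mathcal N$ be the class of finite signed measures on $(0,1]$ with total mass one and $\int u^{-\gamma}|\nu|(du)<\infty$ for some $\gamma>1/2$. Let $\mathcal N_+\supset\mathcal K$ consist of its probability measures. Note that $V_0=V(\delta_1)$.

We use the spectral measure adapted to $\mathbf x$. This is the finite measure $H$ on $\mathbb S=\{\mathbf w\in[0,1]^d:\max_jw_j=1\}$ such that
$$L(x_1y_1,\dots,x_dy_d)=\int\max_j(y_jw_j)\,H(d\mathbf w).$$
Comparing left and right derivatives at $\mathbf y=\mathbf 1$ shows that, under (D), $H$-almost every $\mathbf w$ has exactly one coordinate equal to one, and
$$H(w_j=1)=x_j\ell_j,\qquad\int w_j\,dH=x_j,\qquad H(\mathbb S)=L(\mathbf x)=\sum_jx_j\ell_j.\tag{4}$$
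With the convention $0^z=0$, define
$$\phi_{\mathbf w}(z):=1-\sum_j\ell_jw_j^z,\qquad f(\omega):=\int\big|\phi_{\mathbf w}(\tfrac12+i\omega)\big|^2H(d\mathbf w),$$
and let $\Pi(d\omega):=d\omega/\{2\pi(\frac14+\omega^2)\}$, a Cauchy distribution.

**Theorem 1:** *Under (D), in any dimension,*
$$V_0=\int f\,d\Pi,\qquad \inf_{\nu\in\mathcal N}V(\nu)=V^*:=\exp\int\ln f\,d\Pi .$$
*Hence $V^*<V_0$ unless $f$ is constant. If $\nu$ must also satisfy $\int u^{-\rho_i}\nu(du)=0$ for distinct negative numbers $\rho_1,\dots,\rho_m$, the infimum is $V^*\prod_i(1-1/\rho_i)^2$.*

The last statement gives the exact cost of cancelling bias terms of known orders by the kernel alone, without the larger sequence $\bar k$. The factor $(1-1/\rho)^2$ is familiar from tail index estimation (Drees, 1998).

Theorem 1 rests on Szegő's theorem from prediction theory, which gives no information on the sign of the best kernel. In dimension two this sign can be determined. Let $d=2$ and put
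$$T:=w_1\wedge w_2,\qquad \sigma^2:=\sum_{j=1}^2x_j\ell_j(1-\ell_j),\qquad c(\mathbf w):=\begin{cases}(1-\ell_1)\ell_2,&w_1>w_2,\\(1-\ell_2)\ell_1,&w_2>w_1,\end{cases}$$
with $c(1,1)=0$. If $\sigma^2=0$, then $V$ vanishes identically, as shown in Section 4.2. Otherwise, define a measure on $[-\infty,\infty)$ by
$$Q:=\sigma^{-2}\int c(\mathbf w)\{\delta_{\ln T}+T\delta_{-\ln T}\}\,H(d\mathbf w).\tag{5}$$

**Theorem 2:** *Let $d=2$, and assume (D) and $\sigma^2>0$. Then $Q$ is a probability measure. Let $(S_m)$ be the random walk with $S_0=0$ and step distribution $Q$. The distribution $\nu^*$ of*
$$\exp\Big(-\sup_{m\ge0}S_m\Big)$$
*belongs to $\mathcal N_+$ and is the unique minimizer of $V$ on $\mathcal N$. Moreover,*
$$\inf_{\nu\in\mathcal K}V(\nu)=V^*=\sigma^2\exp\Big\{-\sum_{m\ge1}\frac1m\,\mathbb E\big[1\wedge e^{S_m}\big]\Big\},\tag{6}$$
*and $V^*<V_0$ if and only if $\ell_1<1$ and $\ell_2<1$.*

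The improvement is therefore strict whenever $H$ has a positive density. It does not come from lowering the threshold. Indeed, $\nu^*$ is a probability measure on $(0,1]$, so even before correction its bias factor $\int u^{-\rho}d\nu^*$ is at most that of $\widehat L_k$.

**Corollary 1:** *Under the assumptions of Theorem 2,*
$$V^*\ge\frac{2V_0^2}{V_0+\sigma^2}.$$
*In particular, if $\mathbf x=(1,1)$ and $\chi:=2-L(1,1)\in(0,1)$, then*
$$V(\nu)\ge\chi(1-\chi)^2\qquad\text{for every }\nu\in\mathcal N.$$
*For each $\chi$ this constant is best possible, even for kernels in $\mathcal K$ and distributions satisfying (A).*

The optimal kernel can be estimated with no further tuning parameter. Put $s_{ij}=R_{ij}/(kx_j)$ and $s_i=s_{i1}\wedge s_{i2}$, and let
$$\widehat H:=\frac1k\sum_{i:\,s_i\le1}\delta_{(s_i/s_{i1},\,s_i/s_{i2})},\qquad\widehat\ell_j:=1\wedge\frac{\widehat H(w_j=1)}{x_j}.$$
Insert these in the integral in (5) and normalize it to a probability measure $\widehat Q$, taking $\widehat Q=\delta_{-\infty}$ if the integral vanishes. Define $\widehat\nu$ from $\widehat Q$ as in Theorem 2.

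**Theorem 3:** *Assume (A), and let $\widetilde\rho,\widetilde\alpha$ satisfy (2). For every $\nu\in\mathcal N$, $\sqrt k\{\overline L(\nu)-L(\mathbf x)\}$ is asymptotically centered normal with variance $V(\nu)$. If $d=2$, then $\sqrt k\{\overline L(\widehat\nu)-L(\mathbf x)\}$ is asymptotically centered normal with variance $V^*$.*

We next ask whether estimators of a different form could do much better. As in the univariate theory of Drees (2001), we perturb the distribution on a tail region with probability of order $k/n$. Give an observation the coordinates $r=\min_jU^{(j)}/x_j$ and $w_j=rx_j/U^{(j)}$. For a continuous function $h$ on $\mathbb S$ and $b\in\mathbb R$, set
$$g(r,\mathbf w):=\{h(\mathbf w)+b(1+\ln r)\}\mathbb 1_{\{r\le1\}}.$$
Let $P_{n,\varepsilon}$ have density proportional to $\exp\{\varepsilon g(nr/k,\mathbf w)\}$ with respect to the true distribution. We show in Section 4.5 that, for small $\varepsilon$, it has a stable tail dependence function $L^{\varepsilon}$ not depending on $n$.

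An estimator $\widehat\theta_n$ is called *regular* if, under sampling from $P_{n,\varepsilon}$ with $\varepsilon=k^{-1/2}$, the sequence $\sqrt k\{\widehat\theta_n-L^{\varepsilon}(\mathbf x)\}$ has a limit distribution that is the same for all $(h,b)$.

**Theorem 4:** *Under (D), in any dimension, the limit distribution of every regular estimator has variance at least*
$$V_I:=\int\phi_{\mathbf w}(1)^2\,dH+\frac1{L(\mathbf x)}\Big(\int\phi_{\mathbf w}'(1)\,dH\Big)^2,$$
*and $V_I\le V^*$. Under the assumptions of Theorem 3, the estimators considered there are regular.*

The two bounds merge under strong dependence. For $d=2$, let $\ell_*(\mathbf w)$ be $\ell_j$ for the index $j$ of the smaller coordinate of $\mathbf w$, and put
$$D:=\ell_*(1-T),\qquad J:=\int D^2dH,\qquad q:=J^{-1}\int D^2(1-T)\,dH .$$

**Corollary 2:** *Let $d=2$, and assume (D) and $J>0$. Then, for the uniform kernel $K_0$,*
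$$(1-2\sqrt q)\,J\le V_I\le V^*\le V(K_0)\le(1+q)\,J .$$
*Thus $V^*/V_I\to1$ along any sequence of models with $q\to0$.*

We do not claim that $V^*$ is the efficiency bound among all regular estimators for a fixed $L$.

## 3 Examples

Throughout this section $\mathbf x=\mathbf 1$. Suppose that $L$ is exchangeable, twice continuously differentiable away from the origin, and satisfies $L(\mathbf 1)>1$. Then it is realized under (A), with $\rho=\rho'=-1$, by the Archimax copula $\{1+L(u_1^{-1}-1,\dots,u_d^{-1}-1)\}^{-1}$. This follows from a Taylor expansion, as in Fougères *et al.* (2015, Section 4.3). The identity $L_t(\mathbf 1)=L(\mathbf 1)/\{1+(L(\mathbf 1)-1)/t\}$ shows that $M$ and $N$ are non null.

For $d=2$, an exchangeable model satisfying (D) is described by a random variable $T\in[0,1)$, through
$$H=\ell\,\mathbb E[\delta_{(1,T)}+\delta_{(T,1)}],\qquad \ell=\frac1{1+\mathbb ET}=1-\frac\chi2.\tag{7}$$

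**Example 1: an explicit optimum.** For $\kappa\ge2$, let
$$L(x,y)=x\vee y+\frac{(x\wedge y)^\kappa(x\vee y)^{1-\kappa}}{2\kappa-1}.$$
Here $T$ has density $(\kappa-1)t^{\kappa-2}$ and $1-\chi=1/(2\kappa-1)$. Formula (10) below gives $f=\sigma^2|z/(z+\kappa-1)|^2$ at $z=\frac12+i\omega$. Substitution in (8) yields
$$\nu^*(du)=\frac1\kappa\,\delta_1(du)+\Big(1-\frac1\kappa\Big)du,\qquad\frac{V^*}{V_0}=\frac{2\kappa-1}{\kappa^2},\qquad\frac{V(K_\tau)}{V_0}=\frac{2(\tau+1)^2}{(2\tau+1)(\kappa+\tau)}.$$
The last ratio is below one for every $\tau>0$. In this model, the limit $\tau\to\infty$ therefore gives the supremum of the variance over these kernels. Also,
$$V_I=2\ell^3\{\operatorname{Var}T+(\mathbb E[T\ln T])^2\}=\frac{2\kappa^2-1}{2\kappa^2+\kappa-1}\,V^*.$$
The table includes $\tau=10$, the value retained in the simulations of Beirlant *et al.* (2016).

| $\chi$ | $V(K_{10})/V_0$ | $V^*/V_0$ | $V_I/V_0$ |
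|---|---|---|---|
| 2/3 | 0.96 | 0.75 | 0.58 |
| 0.80 | 0.89 | 0.56 | 0.47 |
| 0.90 | 0.74 | 0.33 | 0.30 |
| 0.95 | 0.56 | 0.18 | 0.17 |

**Example 2: the logistic model.** For $L(x,y)=(x^{1/s}+y^{1/s})^s$, the relation $\mathbb P(T\le t)=\partial_2L(1,t)/\ell$ gives
$$\mathbb P(-\ln T\ge sy)=\{2/(1+e^y)\}^{1-s},\qquad y\ge0.$$
As $s\to0$, it follows that $(1-T)/s$ converges, with all its moments, to the absolute value of a standard logistic variable. Hence $q=O(s)$ and $J\sim\pi^2s^2/12$. By Corollary 2 and (11) below,
$$V_0\sim\frac{\ln2}{2}\,s,\qquad V^*\sim V_I\sim\frac{\pi^2}{12}\,s^2 .$$
Relative to the bound $V_I$, the efficiency of the empirical estimator tends to zero, while that of $\overline L(\widehat\nu)$ tends to one.

**Example 3: positivity can fail in dimension three.** Let $H_0$ be an exchangeable spectral measure with a smooth density, carried by the permutations of $(1,w',w'')$ with $w'\in[\frac12,\frac23]$ and $w''\in[\frac16,\frac13]$. For $H=\frac{13}{14}\sum_j\delta_{\mathbf e_j}+\frac1{14}H_0$, we prove in Section 4.7 that
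$$V^*<V_0=\inf_{\nu\in\mathcal K}V(\nu).$$
So Theorem 2 does not extend to $d=3$. In dimensions three and higher, Theorem 1 provides only a lower bound for positive kernels.

## 4 Appendix: Proofs

### 4.1 Proof of Theorem 1

Let $\mathbb W$ be a Gaussian white noise on $(0,\infty)\times\mathbb S$ with control measure $dr\,H(d\mathbf w)$. Since $\partial_jL(u\mathbf x)=\ell_j$, a comparison of covariances allows us to take
$$Z_L(u\mathbf x)=\int\psi_u\,d\mathbb W,\qquad\psi_u(r,\mathbf w):=\mathbb 1_{\{r\le u\}}-\sum_j\ell_j\mathbb 1_{\{r\le uw_j\}} .$$
The map $u\mapsto u^{-1}\psi_u$ is continuous in $L^2(dr\,dH)$, with norm $\sqrt{V_0/u}$. Thus $V(\nu)$ is the squared norm of $\psi_\nu:=\int u^{-1}\psi_u\,\nu(du)$.

Put $\Psi_\nu(z):=\int u^{z-1}\nu(du)$ for $\operatorname{Re}z\ge\frac12$. By Fubini's theorem,
$$\int_0^\infty r^{z-1}\psi_\nu(r,\mathbf w)\,dr=\frac{\Psi_\nu(z)\phi_{\mathbf w}(z)}{z}.$$
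Plancherel's formula for the Mellin transform, followed by integration in $\mathbf w$, gives
$$V(\nu)=\int\big|\Psi_\nu(\tfrac12+i\omega)\big|^2f(\omega)\,\Pi(d\omega).\tag{8}$$
The choice $\nu=\delta_1$ gives the formula for $V_0$.

The function $\Psi_\nu$ is bounded and continuous on $\{\operatorname{Re}z\ge\frac12\}$ and analytic in its interior. The measure $\Pi$ is the harmonic measure of this half-plane at $z=1$. By subharmonicity,
$$\int\ln|\Psi_\nu|\,d\Pi\ge\ln|\Psi_\nu(1)|=0.$$
Jensen's inequality in (8) now gives $V(\nu)\ge V^*$.

Conversely, $\zeta=1-1/z$ maps the half-plane onto the unit disc and $\Pi$ to the uniform distribution on the circle. Szegő's theorem (Grenander and Szegő, 1958, Section 3.1) states that the infimum of $\int|P(\zeta)|^2f\,d\Pi$ over polynomials with $P(0)=1$ is $\exp\int\ln f\,d\Pi$. Since $f$ is even, replacing the coefficients of $P$ by their real parts does not increase the integral. Now $1=\Psi_{\delta_1}$, and $z^{-j}$ is the transform of the density $(-\ln u)^{j-1}/(j-1)!$. Hence $P(1-1/z)=\Psi_\nu(z)$ for some $\nu\in\mathcal N$, and the infimum is $V^*$.

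The additional constraints read $\Psi_\nu(1-\rho_i)=0$. Put
$$B(z):=\prod_{i=1}^m\frac{1-\rho_i}{\rho_i}\cdot\frac{z-1+\rho_i}{z-\rho_i}.$$
Then $B(1)=1$, and $|B|=\prod_i(1-1/\rho_i)$ on the line $\operatorname{Re}z=\frac12$. Under the constraints, $\Psi_\nu/B$ is bounded and analytic, so the preceding lower bound argument applies to it.

For the upper bound, $(z-1+\rho_i)/(z-\rho_i)$ is the transform of $\delta_1-(1-2\rho_i)u^{-\rho_i}du$, and $\mathcal N$ is closed under multiplicative convolution. For every $\nu\in\mathcal N$, the product $B\Psi_\nu$ is therefore the transform of a member of $\mathcal N$ that satisfies the constraints and has variance $V(\nu)\prod_i(1-1/\rho_i)^2$. ∎

### 4.2 Proof of Theorem 2

By (4), $\int_{\{w_1=1\}}T\,dH=x_2(1-\ell_2)$, and symmetrically on $\{w_2=1\}$. It follows that
$$\int c\,(1+T)\,dH=\sigma^2,\qquad\int c\,T\,dH=(1-\ell_1)(1-\ell_2)L(\mathbf x).\tag{9}$$
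In particular $Q$ has mass one. Let $z=\frac12+i\omega$, so that $\bar z=1-z$. On $\{w_1=1\}$,
$$|\phi_{\mathbf w}(z)|^2=(1-\ell_1)^2+\ell_2^2T-c\,(T^z+T^{1-z}),$$
and symmetrically on $\{w_2=1\}$. Integration gives $f=\sigma^2-\int c\,(T^z+T^{1-z})\,dH$. By (9), this vanishes if $\sigma^2=0$. Otherwise,
$$f(\omega)=\sigma^2\big(1-\mathbb Ee^{zS_1}\big).\tag{10}$$

Let $p:=\mathbb P(S_1>0)=\sigma^{-2}\int cT\,dH<\frac12$. Definition (5) gives three properties.

1. We have $\theta:=\mathbb Ee^{S_1/2}=\sigma^{-2}\int2c\sqrt T\,dH<1$, because $T<1$ almost everywhere.
2. We have $\mathbb E[e^{S_1};S_1<0]=p$ and $\mathbb E[e^{S_1};S_1>0]\le1-p$.
3. The measure $e^{s/2}\mathbb P(S_m\in ds)$ on $\mathbb R$ is symmetric for $m=1$, and hence, by convolution, for every $m$.

Since $\int e^{zs}\,\Pi(d\omega)=e^{s/2-|s|/2}=1\wedge e^s$, we obtain
$$V_0=\sigma^2(1-2p)=\sigma^2-2(1-\ell_1)(1-\ell_2)L(\mathbf x).\tag{11}$$
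By property 1, the series in
$$\ln f(\omega)=\ln\sigma^2-\sum_{m\ge1}m^{-1}\mathbb Ee^{zS_m}\tag{12}$$
converges uniformly. Integrating it against $\Pi$ proves the last equality in (6).

Write $\overline S=\sup_mS_m$. By property 2, $e^{S_m}$ is a nonnegative supermartingale. The maximal inequality gives
$$\nu^*((0,u])=\mathbb P(e^{\overline S}\ge1/u)\le u,\tag{13}$$
so $\overline S$ is finite and $\nu^*\in\mathcal N_+$.

Spitzer's (1956) identity states that, when $\sum_mm^{-1}\mathbb P(S_m>0)<\infty$, the variable $\overline S$ is compound Poisson with Lévy measure $\sum_mm^{-1}\mathbb P(S_m\in ds)$ on $(0,\infty)$. If $Q$ charges $-\infty$, this is the identity for a walk stopped at an independent geometric time. By property 1 the sum is finite and the Lévy measure integrates $e^{s/2}$. Since $\Psi_{\nu^*}(z)=\mathbb Ee^{(1-z)\overline S}$, we get
$$\ln|\Psi_{\nu^*}(z)|^2=\sum_{m\ge1}\frac1m\,\mathbb E\big[e^{(1-z)S_m}+e^{zS_m}-2;\ S_m>0\big].$$
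Property 3 gives
$$\mathbb E[e^{(1-z)S_m};S_m>0]=\mathbb E[e^{zS_m};S_m<0],\qquad\mathbb P(S_m>0)=\mathbb E[e^{S_m};S_m<0].$$
The $m$-th expectation in the series is thus $\mathbb Ee^{zS_m}-\mathbb E[1\wedge e^{S_m}]$, the contributions of $\{S_m=0\}$ cancelling. Adding (12) shows that $|\Psi_{\nu^*}|^2f\equiv V^*$. By (8), $V(\nu^*)=V^*$.

Since $f\ge\sigma^2(1-\theta)>0$ and the Mellin transform is injective, $V$ is strictly convex, so the minimizer is unique. Consequently $V^*=V_0$ exactly when $\nu^*=\delta_1$, that is, when $p=0$. By (9), this means $\ell_1=1$ or $\ell_2=1$.

It remains to check that $\inf_{\mathcal K}V=\inf_{\mathcal N_+}V$, which holds in any dimension. Given $\nu\in\mathcal N_+$, restrict it to $[\varepsilon,1]$ and renormalize. Approximate the result weakly by continuous densities supported in $[\varepsilon/2,1]$, and then mix in a small proportion of the density $2u$. Each step changes $\psi_\nu$ arbitrarily little in $L^2$, by the continuity and the norm of $u^{-1}\psi_u$ noted in Section 4.1. ∎

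### 4.3 Proof of Corollary 1

If $p=0$, then $V^*=V_0=\sigma^2$ and the first inequality holds. Suppose that $p>0$, and let $a=\ln\{(1-p)/p\}$. Form $S_m'$ by replacing every positive step by $a$ and every negative step by $-a$. Property 2 gives
$$\mathbb E[e^{S_m}\mid\text{signs of the steps}]\le e^{S'_m}.$$
By conditional Jensen's inequality, $\mathbb E[1\wedge e^{S_m}]\le\mathbb E[1\wedge e^{S_m'}]$. This is the classical comparison of a symmetric channel with the binary symmetric channel.

On the line $\operatorname{Re}z=\frac12$,
$$1-\mathbb Ee^{zS'_1}=|A(z)|^2,\qquad A(z):=\sqrt{1-p}-\sqrt p\,e^{-a(z-1/2)}.$$
Both $A$ and $1/A$ are bounded and analytic in the half-plane, so $\int\ln|A|\,d\Pi=\ln A(1)$. Using (6), and the expansion (12) for $S'$, we conclude that
$$V^*\ge\sigma^2A(1)^2=\sigma^2\frac{(1-2p)^2}{1-p}=\frac{2V_0^2}{V_0+\sigma^2}.$$

Now let $\mathbf x=(1,1)$ and $v=(1-\ell_1)(1-\ell_2)$. The two factors of $v$ add up to $\chi$, so $v\le\chi^2/4$. Moreover,
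$$\sigma^2=\chi(1-\chi)+2v,\qquad V_0=(1-\chi)(\chi-2v).$$
The bound increases with $V_0$ and decreases with $\sigma^2$. It is therefore smallest at $v=\chi^2/4$, where it equals $\chi(1-\chi)^2$.

Equality holds throughout for the model (7) with $T\equiv\chi/(2-\chi)$, since then $S=S'$. Replace this constant by variables with the same mean and with smooth densities on shrinking intervals. These models are realized under (A), as noted in Section 3. Their functions $f$ converge pointwise and are uniformly bounded away from zero and infinity. Hence $V^*\to\chi(1-\chi)^2$, and (6) proves sharpness for $\mathcal K$. ∎

### 4.4 Proof of Theorem 3

*The bias.* Put $e(t)=t^{-\rho}\{L_t(\mathbf x)-L(\mathbf x)\}$. Since $L_t(v\mathbf x)=vL_{t/v}(\mathbf x)$, condition (A) gives, uniformly for $s\in[t,2t]$,
$$e(s)=t^{-\rho}\alpha(t)M(\mathbf x)+O\{t^{-\rho}\alpha(t)\beta(t)\}.$$
The error bound is regularly varying with index $\rho'<0$. Summing the oscillations of $e$ over dyadic intervals therefore extends this estimate uniformly to $s\ge t$. Hence
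$$\sup_{0<v\le1}\big|L_{t/v}(\mathbf x)-L(\mathbf x)-\alpha(t)M(\mathbf x)v^{-\rho}\big|=O\{\alpha(t)\beta(t)\}.$$
Take $t=n/\bar k$ and $v=uk/\bar k$. We have $\sup_{0<v\le1}|v^{-\widetilde\rho}-v^{-\rho}|=O_{\mathbb P}(|\widetilde\rho-\rho|)$. Together with (2) and $k=o(\bar k)$, this gives
$$\sqrt k\{\overline L(\nu)-L(\mathbf x)\}=\int u^{-1}G_n(u)\,\nu(du)+o_{\mathbb P}(1),\tag{14}$$
where $G_n(u):=\sqrt k\{\widehat L_k(u\mathbf x)-L_{n/k}(u\mathbf x)\}$. The remainder is uniform over measures $\nu$ of mass one and bounded total variation. By (1) and (A), $G_n$ converges weakly to $Z_L(\cdot\,\mathbf x)$ in $D[0,1]$.

*Small values of $u$.* Let $I_j=\{i:R_{ij}\le kux_j\}$ and $I_j'=\{i:U_i^{(j)}\le kux_j/n\}$. One of these sets contains the other. Since $y-\lfloor y\rfloor\le\sqrt y$, for large $n$ we have
$$\Big|\#\bigcup_jI_j-\#\bigcup_jI'_j\Big|\le\sum_j\Big\{|\#I_j'-kux_j|+\sqrt{kux_j}\Big\}.$$
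The means of $\#I'_j$ and $\#\bigcup_jI_j'$ are $kux_j$ and $kL_{n/k}(u\mathbf x)\le ku\sum_jx_j$.

Each of these counts has the form $Y(u)=\sum_i\mathbb 1_{\{\xi_i\le u\}}$ with i.i.d. real variables $\xi_i$. Symmetrization, followed by Doob's inequality conditionally on the sample, gives
$$\mathbb E\sup_{u\le\delta}|Y(u)-\mathbb EY(u)|\le4\sqrt{\mathbb EY(\delta)}.$$
Therefore $\mathbb E\sup_{u\le\delta}|G_n(u)|\le C\sqrt\delta$. For $\frac12<\gamma<1$, a dyadic decomposition yields
$$\mathbb E\sup_{0<u\le\delta}u^{\gamma-1}|G_n(u)|\le C_\gamma\,\delta^{\gamma-1/2}.\tag{15}$$

Insert in (14) a continuous cutoff equal to zero on $[0,\delta/2]$ and to one on $[\delta,1]$. The truncated integral converges by the continuous mapping theorem. The omitted part is negligible as $\delta\to0$, by (15) and the definition of $\mathcal N$. This proves the first assertion.

*The estimated kernel.* By construction, $\int e^s\,\widehat Q(ds)\le1$. So $\widehat\nu$ satisfies (13), and $\int u^{-3/4}d\widehat\nu\le4$. If $\sigma^2=0$, then $G_n\to0$ uniformly in probability, and (14) and (15) finish the proof.

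Suppose that $\sigma^2>0$. The truncated integral is jointly continuous in the function and the probability measure at every continuous function. The same argument therefore applies once we show that $\widehat\nu\to\nu^*$ weakly in probability.

The consistency of $\widehat L_k$ implies that $k^{-1}\sum_i\delta_{(R_{i1},R_{i2})/k}$ converges vaguely in probability to the exponent measure on $[0,\infty]^2\setminus\{(\infty,\infty)\}$. In the coordinates $(r,\mathbf w)$ this measure is $dr\,H(d\mathbf w)$, so $\widehat H\to H$ weakly in probability. Passing to subsequences, we may assume almost sure convergence.

Since $H$ does not charge $(1,1)$, we obtain $\widehat\ell_j\to\ell_j$. It follows that $\widehat Q\to Q$ weakly on $[-\infty,\infty)$, and that $\widehat\theta:=\int e^{s/2}\widehat Q(ds)\to\theta<1$. For fixed $m_0$, the distribution of $\max_{m\le m_0}S_m$ under $\widehat Q$ thus converges to its distribution under $Q$. Under $\widehat Q$, this maximum differs from $\overline S$ with probability at most $\sum_{m>m_0}\widehat\theta^{\,m}$, and likewise under $Q$. Letting $m_0\to\infty$ gives $\widehat\nu\to\nu^*$. ∎

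### 4.5 Proof of Theorem 4

As $t\to\infty$, the measures $t\,\mathbb P\{(tr,\mathbf w)\in\cdot\}$ converge weakly to $dr\,H(d\mathbf w)$ on each set $[0,r_0]\times\mathbb S$. Also $t\,\mathbb P(tr\le s)\le s\sum_jx_j$. The convergence therefore extends to almost everywhere continuous test functions bounded by a multiple of $r^{-1/2}$ on such a set.

*The perturbed parameter.* Put $\gamma=1+\varepsilon b$, with $|\varepsilon b|<\frac14$. On $\{r\le k/n\}$, the density of $P_{n,\varepsilon}$ is proportional to $e^{\varepsilon h}r^{\gamma-1}$. For fixed $n$, as $t\to\infty$,
$$t^\gamma P_{n,\varepsilon}\big(U^{(j)}\le x_jy_j/t\text{ for some }j\big)\to C_{n,\varepsilon}\int e^{\varepsilon h}\max_j(y_jw_j)^\gamma\,dH,$$
where $C_{n,\varepsilon}>0$. Standardizing the margins gives
$$L^\varepsilon(\mathbf y)=\int e^{\varepsilon h}\max_j\frac{y_jw_j^\gamma}{a_j(\varepsilon)}\,dH,\qquad a_j(\varepsilon):=\int e^{\varepsilon h}w_j^\gamma\,dH .$$
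At $\mathbf y=\mathbf x$ and $\varepsilon=0$, the maximizing index is almost everywhere unique. The integrand is also uniformly Lipschitz in $\varepsilon$ near zero. By dominated convergence and (4),
$$\dot L:=\frac{d}{d\varepsilon}L^\varepsilon(\mathbf x)\Big|_{\varepsilon=0}=\int h\,dH-\sum_j\ell_ja_j'(0)=\int\{h\,\phi_{\mathbf w}(1)+b\,\phi'_{\mathbf w}(1)\}\,dH .$$

*The likelihood ratio.* Let $g_{ni}=g(nr_i/k,\mathbf w_i)$. Then $\mathbb Eg_{ni}=O(k/n)$, and $\mathbb E[|g_{ni}|^3e^{|\varepsilon g_{ni}|}]=O(k/n)$ uniformly for small $\varepsilon$. Since $1+\ln r$ has mean zero and variance one on $(0,1)$,
$$\frac nk\,\mathbb Eg_{ni}^2\to\mathcal I:=\iint g^2\,dr\,dH=\int h^2dH+b^2L(\mathbf x).$$
Expanding the normalizing constant, the log-likelihood ratio of the sample at $\varepsilon=a/\sqrt k$ is
$$a\Delta_n-\tfrac12a^2\mathcal I+o(1),\qquad\Delta_n:=k^{-1/2}\sum_i(g_{ni}-\mathbb Eg_{ni}).$$
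By Lyapunov's theorem, $\Delta_n$ is asymptotically centered normal with variance $\mathcal I$.

In such a locally asymptotically normal family, Hájek's convolution theorem (van der Vaart and Wellner, 1996, Theorem 3.11.2) states that the limit distribution of a regular estimator has a normal convolution factor with variance $\dot L^2/\mathcal I$. The choice
$$h=\phi_{\mathbf w}(1),\qquad b=\frac1{L(\mathbf x)}\int\phi'_{\mathbf w}(1)\,dH\tag{16}$$
gives $\dot L=\mathcal I=V_I$. This proves the lower bound, which is trivial if $V_I=0$.

*Kernel estimators.* For $s\le1$ we have $\int_0^sg\,dr=hs+bs\ln s$. Moreover, $\int\phi_{\mathbf w}(1)\,dH=0$ by (4). It follows that $\iint\psi_ug\,dr\,dH=u\dot L$, and hence
$$\iint\psi_\nu\,g\,dr\,dH=\dot L\qquad\text{for all }\nu\in\mathcal N.\tag{17}$$
With the choice (16), the Cauchy–Schwarz inequality gives $V(\nu)\ge V_I$. Thus $V^*\ge V_I$.

Now assume (A), and let
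$$W_n(\mathbf y)=\sqrt k\big[k^{-1}\#\{i:U_i^{(j)}\le ky_j/n\text{ for some }j\}-L_{n/k}(\mathbf y)\big].$$
This process converges weakly to $W_L$ (de Haan and Ferreira, 2006, Section 7.2). For fixed $u$, let $\widehat y_j$ be $n/k$ times the $\lfloor kux_j\rfloor$-th smallest of the $U^{(j)}_i$. Vervaat's lemma gives $\sqrt k(\widehat y_j-ux_j)=-W_n(ux_j\mathbf e_j)+o_{\mathbb P}(1)$. Since $L_{n/k}=L+\alpha(n/k)M+o(k^{-1/2})$ and $M$ is locally Lipschitz,
$$\begin{aligned}G_n(u)&=W_n(\widehat{\mathbf y})+\sqrt k\{L_{n/k}(\widehat{\mathbf y})-L_{n/k}(u\mathbf x)\}\\&=W_n(u\mathbf x)-\sum_j\ell_jW_n(ux_j\mathbf e_j)+o_{\mathbb P}(1).\end{aligned}$$
The multivariate central limit theorem and the tightness of $G_n$ show that $(G_n,\Delta_n)$ converges jointly to $(Z_L(\cdot\,\mathbf x),\int g\,d\mathbb W)$.

By Section 4.4 and (17), each normalized estimator in Theorem 3 is asymptotically jointly normal with $\Delta_n$, with covariance $\dot L$. Under the alternative $\varepsilon=k^{-1/2}$, Le Cam's third lemma shifts its limit by $\dot L$. The normalized parameter moves by the same amount, which proves regularity. ∎

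### 4.6 Proof of Corollary 2

Let $a=\ell_1+\ell_2-1$. Then $\phi_{\mathbf w}(z)=\ell_*(1-T^z)-a$. From $\int\phi_{\mathbf w}(1)\,dH=0$ we get $\int D\,dH=aL(\mathbf x)$, so $a\ge0$. Also $\phi'_{\mathbf w}(1)=-\ell_*T\ln T\ge DT$. Consequently,
$$V_I\ge J-\frac{(\int D\,dH)^2-(\int DT\,dH)^2}{L(\mathbf x)}\ge J-\frac{2\int D\,dH\int D(1-T)\,dH}{L(\mathbf x)}.$$
By the Cauchy–Schwarz inequality, the last two integrals are at most $\sqrt{L(\mathbf x)J}$ and $\sqrt{L(\mathbf x)qJ}$. This proves the lower bound.

For the uniform kernel, $\psi_\nu=\ell_*(E\wedge Y)-aE$ on $\{r\le1\}$ and vanishes elsewhere, where $E=-\ln r$ and $Y=-\ln T$. We have $\int_0^1E^2dr=2$, and
$$\int_0^1E(E\wedge Y)\,dr=\int_0^Y(1+s)e^{-s}ds\ge1-T,$$
$$\int_0^1(E\wedge Y)^2dr=2(1-T+T\ln T)=\sum_{m\ge2}\frac{2(1-T)^m}{m(m-1)}\le(1-T)^2+(1-T)^3 .$$
Therefore
$$V(K_0)\le(1+q)J-2a\int D\,dH+2a^2L(\mathbf x)=(1+q)J.$$
The middle inequalities follow from Theorems 1 and 4. ∎

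### 4.7 Proof of the assertion in Example 3

All $\ell_j$ have a common value $\ell\ge13/14$. Put $c_j=\mathbb 1_{\{w_j=1\}}-\ell$, so that $\psi_u=\sum_jc_j\mathbb 1_{\{r\le uw_j\}}$. For $t\ge1$, let $C(t)=\operatorname{Cov}\{tZ_L(\mathbf x/t),Z_L(\mathbf x)\}$. Then
$$C(t)-V_0=\int\sum_{i,j:\,w_i>w_j}c_ic_j\min\{w_i-w_j,(t-1)w_j\}\,dH .$$
The atoms $\mathbf e_j$ contribute nothing. Write $a=1\wedge(t-1)$. On the support of $H_0$, the pair $(w',w'')$ contributes at least $\ell^2a/6$, and each of the other two pairs contributes at least $-\ell(1-\ell)a$. The sum is at least $\ell(13\ell-12)a/6$. Hence $C(t)>V_0$ for every $t>1$, which also forces $V_0>0$.

For $\nu\in\mathcal N_+$, the integral in (3) thus has covariance at least $V_0$ with $Z_L(\mathbf x)$. The Cauchy–Schwarz inequality gives $V(\nu)\ge V_0$. By the last paragraph of Section 4.2, $\inf_{\mathcal K}V=V_0$. On the other hand,
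$$V\big((1+\varepsilon)\delta_1-\varepsilon\delta_{1/2}\big)=V_0-2\varepsilon\{C(2)-V_0\}+O(\varepsilon^2)<V_0$$
for small $\varepsilon>0$. ∎
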